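\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{{\sf E}}
\newcommand{\D}{{\cal D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EB}{{\cal E}_{\rm B}}
\newcommand{\Ed}{{\cal E}_{\rm d}}
\newcommand{\half}{\tfrac12}

\title{Fluid Approximation Bounds using Affine Minorants\\
with Application to Power Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fluid model often has an explicit value function when the underlying Markov decision process does not. \emph{How far apart are the two value functions?} For a speed scaling queue with quadratic power cost, Chen et al.\ showed that the Bellman error of the fluid value function is asymptotic to $\sqrt{x/2}$, and that its direct error lies between a constant and a linear function of the queue length $x$. This note gives a short, elementary proof, based on the action of the Bellman operator on affine functions. No stability theory for Markov chains is used. The proof needs fewer assumptions, and it identifies the direct error as $x/2+O(\sqrt x)$.
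\end{abstract}

\section{Introduction}

Approximate dynamic programming needs a good guess at the shape of the relative value function $h^*$. Chen, Huang, Kulkarni, Unnikrishnan, Zhu, Mehta, Meyn and Wierman \cite{chen13} take this guess from a fluid model. Their main analytic result, \cite[Proposition~3.1]{chen13}, measures how well the fluid value function $K^*$ approximates $h^*$ in a model of processor power management.

\subsection{Main contributions}

We give a new proof of all parts of that result. It rests on one completed square, which shows that the Bellman operator turns an affine lower bound of slope $q$ into an affine lower bound of slope $q+1$. Applied to the tangent lines of $K^*$, this calculation gives the Bellman error. Applied repeatedly to a constant, it gives the lower bound on $h^*$. The upper bound on $h^*$ is an induction on the queue length, because a long queue is certain to shrink under the fluid policy.

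The proof in \cite{chen13} first finds the asymptotics of an implicitly defined myopic policy. It then compares shortest path representations of $h^*$ and $K^*$, derives a drift inequality for a fractional power of a Lyapunov function, and bounds sums up to a hitting time using two results from \cite{MT}. None of these steps is needed here. Two assumptions go with them: that bounded sets are small, and that the arrival distribution has an atom at zero. The two bounds on the direct error also come out with the same leading term.

\subsection{Dynamic speed scaling}

A faster processor clears its backlog sooner but draws more power. Speed scaling is the problem of choosing the speed as a function of the backlog; see \cite{WAT} for an analysis under processor sharing. The discrete-time model remains in use as a benchmark for reinforcement learning \cite{SKM}.

\subsection{Related work}

The closest work is \cite{chen13}, and we know of no other proof of its result. The dissertation \cite{thesis} treats the same subject; we have not seen its full text. Two easy steps of \cite{chen13} are kept: convexity shows that the Bellman error is non-negative, and a Taylor expansion under the fluid policy bounds it above. Taylor expansions of dynamic programming equations are developed in general, for discounted cost, in \cite{BGH}.

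The other ideas are also familiar in their own settings. Passing affine minorants through a Bellman operator is the principle of stochastic dual dynamic programming \cite{PP}; see also \cite{CDL,BF}. Perturbing a fluid value function by terms of lower order is a technique of \cite{meyn05}, and a square-root perturbation appears in the diffusion analysis of \cite{chen13}. Our induction on the queue length is a case of the usual maximum principle. The contribution here is to show that these elementary tools suffice.

\subsection{Paper organization}

Sec.~\ref{s:oc} defines the two errors. Sec.~\ref{s:model} describes the model and states the result, and Sec.~\ref{s:conc} draws a consequence for the choice of basis functions. The appendix contains the complete proof, which invokes none of the cited results.

\section{Optimal Control}\label{s:oc}

\subsubsection*{Dynamic programming equations}

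Consider a Markov decision process (MDP) with state $X(t)\in\R_+$ and cost $c\ge0$. An input sequence is admissible if each $U(t)$ lies in the feasible set ${\sf U}(X(t))$ and depends only on the history up to time $t$. Write
\[
P_uh\,(x)=\E[h(X(1))\mid X(0)=x,\ U(0)=u],\qquad \D_uh=P_uh-h .
\]
Let $\eta^*\ge 0$ be the optimal average cost. As in \cite{chen13}, the relative value function $h^*\colon\R_+\to\R$ is a solution of the average cost optimality equation (ACOE),
\begin{equation}\label{e:acoe}
h^*(x)+\eta^*=\min_{u\in{\sf U}(x)}\bigl(c(x,u)+P_uh^*(x)\bigr).
\end{equation}
It has the \emph{stochastic shortest path} (SSP) representation if
\begin{equation}\label{e:ssp}
h^*(x)=\min_{\boldsymbol U}\E_x\Bigl[\sum_{t=0}^{\tau_0-1}\bigl(c(X(t),U(t))-\eta^*\bigr)\Bigr],
\qquad \tau_0=\min\{t\ge1:X(t)=0\},
\end{equation}
where $\boldsymbol U$ ranges over admissible inputs.

\subsubsection*{Approximate dynamic programming}

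The \emph{Bellman error} and the \emph{direct error} of an approximation $h$ are
\begin{equation}\label{e:errors}
\EB(x)=\min_{u\in{\sf U}(x)}\bigl(c(x,u)+\D_uh\,(x)\bigr),
\qquad
\Ed(x)=h^*(x)-h(x).
\end{equation}

\section{Power management model}\label{s:model}

\subsection{The MDP model}

With queue length $X(t)$, service $U(t)$ and arrivals $A(t)$, the dynamics and the cost are
\begin{equation}\label{e:model}
X(t+1)=X(t)-U(t)+A(t+1),\qquad c(x,u)=x+\half u^2 .
\end{equation}
The feasible set is ${\sf U}(x)=[0,x]$. This constraint is implicit in \cite{chen13}, where queue length and service are non-negative and a slot may bring no arrivals. We use two assumptions.
\begin{description}
\item[A1] The arrivals are i.i.d.\ copies of a bounded random variable $A\ge0$ with mean $\alpha$.
\item[A2] The relative value function $h^*$ has the SSP representation \eqref{e:ssp}.
\end{description}
Each is part of the assumption of the same name in \cite{chen13}. There, A1 also requires ${\sf P}\{A=0\}>0$, and A2 also requires bounded sets to be small under the optimal policy.

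\subsection{The fluid approximation}

For the fluid model $\frac{d}{dt}x=\alpha-u$, the least cost of emptying the queue is computed in \cite{chen13}:
\begin{equation}\label{e:K}
K^*(x)=\alpha x+\tfrac13\bigl[(2x+\alpha^2)^{3/2}-\alpha^3\bigr].
\end{equation}
Only this formula is used below, so it may be read as a definition.

\begin{proposition}\label{t:main}
For the model \eqref{e:model}, let $\EB$ and $\Ed$ be the errors \eqref{e:errors} of $h=K^*$.
\begin{itemize}
\item[\rm(i)] Under {\bf A1}, $\EB(x)\ge0$ for all $x\ge0$, and
\[
\EB(x)=\sqrt{x/2}+O(1),\qquad x\to\infty .
\]
\item[\rm(ii)] Under {\bf A1} and {\bf A2}, there is a constant $C$ such that
\[
\bigl|\Ed(x)-\half x\bigr|\le C(1+\sqrt x),\qquad x\ge0 .
\]
\end{itemize}
\end{proposition}

This contains \cite[Proposition~3.1]{chen13}. Part (i) gives $\EB(x)/\sqrt x\to1/\sqrt2$. Part (ii) gives a constant lower bound and a linear upper bound,
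\[
-C-\half C^2\le \Ed(x)\le 2C+(C+\half)x,\qquad x\ge 0 .
\]
Since $c(x,0)=x$ and $K^*(x)$ has order $x^{3/2}$, both $\EB(x)/c(x,0)$ and $\Ed(x)/K^*(x)$ tend to zero.

\section{Concluding remarks}\label{s:conc}

Affine functions suit this problem because their expectations depend on the arrivals only through the mean. They also lose little. Proposition~\ref{t:main} shows that the linear upper bound of \cite{chen13} has the right order, and that the coefficient is $\half$ for every bounded arrival distribution.

The basis proposed in \cite{chen13} for TD-learning consists of $K^*$ and a function of order $\sqrt x$. Every function in its span therefore has a direct error that grows at least linearly in absolute value. Adding the basis function $x$ makes an error of $O(\sqrt x)$ attainable.

\appendix

\section{Fluid value function and its properties}

Throughout the appendix we write
\[
K=K^*,\qquad r=\sqrt{2x},\qquad H(q)=\half q^2-\alpha q .
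\]
Terms $O(\cdot)$ refer to $x\to\infty$. Their constants are deterministic, because $A$ is bounded.

Differentiating \eqref{e:K} gives $K'(z)=\alpha+\sqrt{2z+\alpha^2}$. Hence $K$ is convex, and
\begin{equation}\label{e:hjb}
H(K'(z))=z,\qquad z\ge 0 .
\end{equation}
Denote the gap between $K$ and its tangent line at $z$ by
\[
R(y,z)=K(y)-K(z)-K'(z)(y-z)\ge0,\qquad y,z\ge0 .
\]

For large $x$ the \emph{fluid action} $u=K'(x)=r+O(1)$ is feasible. The state that follows it is
\begin{equation}\label{e:Y}
Y=x-K'(x)+A=x-r+O(1).
\end{equation}
We need two values of the gap:
\begin{equation}\label{e:taylor}
R(Y,x)=\half r+O(1),\qquad R(x,x-r)=\half r+O(1).
\end{equation}
Indeed, Taylor's theorem gives $R(y,z)=\half(y-z)^2/\sqrt{2\xi+\alpha^2}$ for some $\xi$ between $y$ and $z$. In both cases $|y-z|=r+O(1)$ and $2\xi=r^2+O(r)$, so the square root is also $r+O(1)$.

\section{Error bounds}

If $\ell$ is affine with slope $q$, then $P_u\ell\,(x)=\ell(x)+q(\alpha-u)$. Completing the square gives
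\begin{equation}\label{e:square}
c(x,u)+P_u\ell\,(x)=\ell(x)+x-H(q)+\half(u-q)^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{t:main} Part (i)]
Fix $z\ge0$ and write $K=\ell+R(\,\cdot\,,z)$, where $\ell$ is the tangent line at $z$. By \eqref{e:square} and \eqref{e:hjb}, for every $u\in[0,x]$,
\[
c(x,u)+\D_uK(x)=x-z-R(x,z)+\half\bigl(u-K'(z)\bigr)^2+\E[R(x-u+A,z)] .
\]
The last two terms are non-negative, so $\EB(x)\ge x-z-R(x,z)$. The choice $z=x$ gives $\EB(x)\ge0$. The choice $z=x-r$ gives $\EB(x)\ge\half r+O(1)$, by \eqref{e:taylor}.

For the matching upper bound, take $z=x$ and the fluid action in the same identity:
\begin{equation}\label{e:fluid}
\EB(x)\le c(x,u)+\D_uK(x)=\E[R(Y,x)]=\half r+O(1),\qquad u=K'(x).
\end{equation}
Since $\half r=\sqrt{x/2}$, this proves (i).
\end{proof}

Part (ii) consists of two inductions. The next lemma starts both, and it is the only place where the SSP representation is used.

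\begin{lemma}\label{t:start}
Under {\bf A1} and {\bf A2}, $h^*$ is bounded on bounded intervals, and $h^*\ge m$ on $\R_+$ for some constant $m$.
\end{lemma}

\begin{proof}
Substituting $u=x-y$ in \eqref{e:acoe} gives
\[
h^*(x)+\eta^*-x-\half x^2=\min_{0\le y\le x}\bigl(\half y^2-xy+\E[h^*(y+A)]\bigr).
\]
For each $y\ge0$ the expression in parentheses is non-increasing in $x$, and the range of $y$ grows with $x$. The left side is therefore a non-increasing real-valued function on $\R_+$. This proves the first claim.

It follows that $m=\min\{0,\inf_{[0,\eta^*]}h^*\}$ is finite. Take a minimizing input in \eqref{e:ssp}, and split the sum at $\sigma=\min\{t\ge0:X(t)\le\eta^*\}\le\tau_0$. The terms with $t<\sigma$ are non-negative. If $\sigma=\tau_0$ there are no other terms. If $\sigma<\tau_0$ then, given the history up to time $\sigma$, the other terms form the sum in \eqref{e:ssp} for an admissible input started at $X(\sigma)$. Their conditional mean is thus at least $h^*(X(\sigma))\ge m$. Hence $h^*(x)\ge m$.
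\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:main} Part (ii)]
By Lemma~\ref{t:start}, $\Ed$ is bounded on bounded intervals, so it suffices to consider large $x$.

\smallskip\noindent\emph{Lower bound.}
We claim that for every integer $n\ge0$ and all $x\ge0$,
\[
h^*(x)\ge\ell_n(x):=m+n(x-\eta^*)-\sum_{j=0}^{n-1}H(j).
\]
The case $n=0$ is Lemma~\ref{t:start}. If $h^*\ge\ell_n$, then \eqref{e:acoe} and \eqref{e:square} with $q=n$ give
\[
h^*(x)\ge\ell_n(x)+x-H(n)-\eta^*=\ell_{n+1}(x),
\]
which proves the claim.

Now take $n=\lfloor r\rfloor$. Evaluating the sum gives
\[
\ell_n(x)=\bigl(nx-\tfrac16n^3\bigr)+\half(\alpha+\half)n^2+O(r).
\]
Here $nx-\frac16n^3=\frac13r^3-\frac16(r-n)^2(2r+n)=\frac13r^3+O(r)$, and $\half n^2=x+O(r)$. Since $K(x)=\frac13r^3+\alpha x+O(r)$ by \eqref{e:K}, we obtain
\[
h^*(x)\ge K(x)+\half x+O(\sqrt x).
\]

\smallskip\noindent\emph{Upper bound.}
Let $u=K'(x)$. By \eqref{e:Y} and \eqref{e:fluid}, there are constants $M\ge1$ and $b\ge0$ such that, for $x>M$, this action is feasible and
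\[
Y\le x-\sqrt x,\qquad c(x,u)+\D_uK(x)+\half\E[Y-x]\le b .
\]
The first inequality implies $Y\le x-1$ and $\sqrt Y\le\sqrt x-\half$. Put
\[
g(x)=h^*(x)-K(x)-\half x-2b\sqrt x .
\]
Because $\eta^*\ge0$, the ACOE gives $h^*(x)-\E[h^*(Y)]\le c(x,u)$. So for $x>M$,
\[
g(x)-\E[g(Y)]\le b+2b\,\E\bigl[\sqrt Y-\sqrt x\,\bigr]\le0,
\]
and therefore $g(x)\le\sup_{[0,x-1]}g$. By induction on $k$, the supremum of $g$ over $[0,M+k]$ equals its supremum over $[0,M]$, which is finite by Lemma~\ref{t:start}. Thus $g$ is bounded above, and
\[
h^*(x)\le K(x)+\half x+O(\sqrt x). \qedhere
\]
\end{proof}

\end{document}
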